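# No Choice of Shift Can Replace Momentum!

Claude

*Autonomous unpublished manuscript*

## Abstract

EF21 compresses the difference between a stochastic gradient and a *shift* known to the server. Fatkhullin, Tyurin and Richtárik (2023) showed that this fails with small batches even for the seemingly ideal shift, the exact gradient, and they repaired the method with momentum. We ask whether a different shift would have been enough, allowing every adaptive, nonlinear and randomized rule.

For contractive compressors with constant block size and contraction parameter, the optimal number of rounds with $n$ workers and batch size $B$ is
$$\Theta\left(\frac{L\delta_0}{\varepsilon^2}\left(1+\frac{\sigma^4}{nB^2\varepsilon^4}\right)\right).$$
A deliberately noisy shift attains this bound, so it converges where the exact gradient does not. However, the batch-free complexity is $\varepsilon^{-6}$, against $\varepsilon^{-4}$ with momentum, and the best batch size gives speedup $\sqrt n$, against $n$. If the block size is unrestricted, the best dimension-free guarantee of a batch-free method on $\mathbb E\|\nabla f\|^2$ is exactly $\frac{1-\alpha}{\alpha}\sigma^2$.

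## 1 Introduction

Biased compression interacts badly with gradient noise. A compressor can turn zero-mean noise into a systematic error, which averaging over workers does not remove. The methods that overcome this at the optimal rate keep a vector on each worker that the server never sees, such as a momentum or an error buffer. We determine what is possible without one.

**1.1 Formalism.** A server and $n$ workers minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. The functions $f_i$ may be nonconvex and arbitrarily different. Worker $i$ draws stochastic gradients $\nabla f_i(x,\xi)$, and $\nabla_Bf_i(x)$ denotes the mean of $B$ fresh ones. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$.

**1.2 Counting rounds and samples.** Each worker sends one compressed vector per round, and communication from the server is free. A run of $T$ rounds has sample complexity $TB$. A method is *batch-free* if $B=1$.

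## 2 Compression, Shifts, and Sample Complexity

**Definition 1.** A randomized map $\mathcal C$ is *$\alpha$-contractive* if $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2$ for all $z$. It has *block size* $b$ if it partitions the coordinates into fixed blocks of size at most $b$ and applies an $\alpha$-contractive map to each.

Every contractive compressor has block size $d$, while bucketed quantizers and 2:4 sparsifiers have small blocks. Each call uses independent private randomness. The server knows the law of $\mathcal C$.

**Definition 2.** In each round of a *shift method*, the server chooses a point $x_i$ and a shift $h_i$ for every worker, who replies with
$$\mathcal C\big(\nabla_Bf_i(x_i)-h_i\big).$$
The points, shifts and output are arbitrary measurable functions of the earlier replies and the server's randomness.

### 2.1 Brief history of shifts

Learned shifts appear in DIANA (Mishchenko et al., 2019), EF21 (Richtárik et al., 2021) and EF-BV (Condat et al., 2022). Shulgin and Richtárik (2022) study them in a common framework. With contractive compressors and stochastic gradients, the guarantee for EF21-SGD (Fatkhullin et al., 2021) needs $B\gtrsim\sigma^2/\varepsilon^2$ and does not improve with $n$.

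EF21-SGDM (Fatkhullin et al., 2023) and EControl (Gao et al., 2024) are not shift methods, since their workers retain uncompressed samples. Both attain the asymptotic sample complexity $L\delta_0\sigma^2/(n\varepsilon^4)$, matching the lower bound of Huang et al. (2022).

### 2.2 Key issue: is the ideal shift really ideal?

Fatkhullin et al. (2023) motivate momentum through EF21-SGD-ideal, which uses the shift $h_i=\nabla f_i(x)$. They prove that it needs $B\gtrsim\sigma^2/\varepsilon^2$ for every $n$. This concerns one shift and one way of using the replies, so it leaves two questions.

> *Can some other shift make batch-free EF21 converge for every contractive compressor? If so, how much does momentum gain over the best shift?*

**Table 1.** Samples per worker as $\varepsilon\to0$, for constant $b$, $\alpha$ and $\widetilde L/L$. The common factor $L\delta_0$ is omitted.

| Method | $B=1$ | Best $B$ |
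|---|---|---|
| EF21-SGD | no guarantee | $\sigma^2/\varepsilon^4$ |
| **Dithered EF21 (Theorem 1)** | $\sigma^4/(n\varepsilon^6)$ | $\sigma^2/(\sqrt n\,\varepsilon^4)$ |
| **Lower bound for shift methods (Theorem 2)** | $\sigma^4/(n\varepsilon^6)$ | $\sigma^2/(\sqrt n\,\varepsilon^4)$ |
| EF21-SGDM, EControl | $\sigma^2/(n\varepsilon^4)$ | $\sigma^2/(n\varepsilon^4)$ |

**Summary of contributions.**

- We give a batch-free shift method that converges for every contractive compressor. To our knowledge, it is the first.
- We prove a matching lower bound for all shift methods, with no linear-span or zero-respecting restriction on the server.
- For unrestricted blocks, we find the dimension-free noise floor with its exact constant.

**Related techniques.** Dithering goes back to Roberts (1962). Chen et al. (2020) and Tang et al. (2023) use it to debias the sign operator. With Gaussian dither, the latter obtain the rate $(nT)^{-1/3}$ under bounded gradients and sixth moments, with dimension-dependent constants. Abdalla and Chen (2026) choose a dither range from unquantized pilot samples. Our dither must handle an arbitrary compressor, and our pilot samples are compressed.

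Theorem 2 uses the chain of Carmon et al. (2020) and their idea of saturating and regularizing it. Following Arjevani et al. (2023), we place the noise at the next link. Their oracle reveals a link with probability $p$ per sample. In ours, a compressed sample carries only $O(p^2)$ information per coordinate, whatever the shift.

## 3 Main Results

**Assumption 1.** The function $f$ is $L$-smooth, each $f_i$ is $L_i$-smooth, and $f(x^0)-\inf f\le\delta_0$. We write $\widetilde L^2=\frac1n\sum_iL_i^2$ and take $L\le\widetilde L$.

**Assumption 2.** The stochastic gradients come from independent calls to unbiased oracles with variance at most $\sigma^2$.

Both of our algorithms use the damped EF21 update, as in DIANA and EF-BV:
$$g_i^{t+1}=g_i^t+\beta\,\mathcal C\big(\nabla_Bf_i(x^{t+1})-g_i^t\big),\qquad \beta\in(0,1).\tag{1}$$
Let $V_t=\frac1n\sum_i\mathbb E\|g_i^t-\nabla f_i(x^t)\|^2$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

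### 3.1 A noisy shift for avoiding mega-batches

A compressor may discard an entire subspace on almost all isotropic inputs, so isotropic dither is not enough. Dither with a suitable covariance does make every contractive compressor nearly linear on average.

**Lemma 1.** Let $\mathcal C$ be $\alpha$-contractive in dimension at most $b$. Let $s\ge0$ and $\Lambda=35\sqrt{3b/\alpha^3}$. There are a random vector $u_s$ and an affine map $\psi_s$ such that $Q_s(z)=\psi_s(\mathcal C(z+u_s))$ satisfies, for all $z$,
$$\|\mathbb EQ_s(z)-z\|\le\Lambda\|z\|\min\{1,\|z\|/s\},\qquad \mathbb E\|Q_s(z)\|^2\le\Lambda^2(s^2+\|z\|^2).$$

For inputs of size $\sigma$, the bias is about $\sigma^2/s$. Reducing it to $\varepsilon$ costs variance $s^2\approx\sigma^4/\varepsilon^2$. To avoid a factor of $d$, the method learns a separate scale for each block.

**Algorithm 1 (Dithered EF21).** The input is $x^0$, $g_1^0,\dots,g_n^0$ and integers $S,k,m$. Put $k_0=\lceil k/n\rceil$. For $t=0,\dots,S-1$:

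1. Run $k_0$ pilot rounds at $x^t$ with shifts $g_i^t$.
2. For each block, let $A$ be the sum of the squared norms of all pilot replies in that block. Let $s$ be $\sqrt{4kA/(nk_0)}$ rounded up to an integer power of two, with $s=0$ if $A=0$.
3. Run $m$ rounds at $x^t$ with shifts $g_i^t-u$, where every block of $u$ is a fresh copy of its $u_s$. Decode the replies blockwise with $\psi_s$.
4. Let $\hat g^t$ be $\frac1n\sum_ig_i^t$ plus the mean of the $nm$ decoded replies. Set $x^{t+1}=x^t-\hat g^t/(2L)$.
5. Run one round of (1) with $\beta=1/2$.

Output $\hat x$ uniformly from $x^0,\dots,x^{S-1}$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\mathcal C$ be $\alpha$-contractive with block size $b$, and let $\varepsilon^2\le L\delta_0$. Put
$$\kappa=\frac{\sigma^2}{B\varepsilon^2}+\frac{\widetilde L^2}{\alpha L^2}+\frac{V_0}{L\delta_0},$$
and choose $S=\lceil 8L\delta_0/\varepsilon^2\rceil$, $k=\lceil40\Lambda^2\kappa/\alpha^3\rceil$ and $m=\lceil1300\Lambda^2\kappa k/(\alpha n)\rceil$. Then Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in
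$$T=O\left(\frac{L\delta_0}{\varepsilon^2}\left(1+\frac{b^2\kappa^2}{\alpha^{10}n}\right)\right)\quad\text{rounds.}$$

### 3.2 No shift does better

Let $W\in\mathbb R^2$ have density $\frac3\pi(1+\|w\|^2)^{-4}$, so that $\mathbb EW=0$ and $\mathbb E\|W\|^2=\frac12$. On each pair of coordinates, independently, apply Top1 with relative noise:
$$\mathcal C_\star(z)=\operatorname{Top1}(z)+\|z\|_\infty W.$$
The mean squared error is $\min_jz_j^2+\frac12\max_jz_j^2\le\frac34\|z\|^2$. Thus $b=2$ and $\alpha=1/4$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n,B\ge1$, $\sigma>0$ and $\varepsilon^2\le cL\delta_0$, and put
$$T_\star=\frac{L\delta_0}{\varepsilon^2}\left(1+\frac{\sigma^4}{nB^2\varepsilon^4}\right).$$
In some dimension $d=O(L\delta_0\varepsilon^{-2}\log(nT_\star))$, every shift method that uses $\mathcal C_\star$ for at most $cT_\star$ rounds has $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$ on some instance with $f_1=\dots=f_n$ satisfying Assumptions 1 and 2.

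These instances have $\widetilde L=L$, and the choice $g_i^0=0$ gives $V_0\le2L\delta_0$. The two theorems therefore match.

**Corollary 1.** Fix $b\ge2$ and $\alpha\le1/4$. Suppose that $\widetilde L=O(L)$, $V_0=O(L\delta_0)$ and $\varepsilon^2\le cL\delta_0$. The optimal round complexity of shift methods is $\Theta(T_\star)$. Their optimal sample complexity is
$$\Theta\left(\frac{L\delta_0}{\varepsilon^2}+\frac{L\delta_0\sigma^4}{n\varepsilon^6}\right)\ \text{ for }B=1,\qquad \Theta\left(\frac{L\delta_0}{\varepsilon^2}+\frac{L\delta_0\sigma^2}{\sqrt n\,\varepsilon^4}\right)\ \text{ for the best }B.$$
The latter is attained at $B=\lceil\sigma^2/(\sqrt n\,\varepsilon^2)\rceil$.

**Comparison to momentum.** As $\varepsilon\to0$, EF21-SGDM gains a factor of order $\sigma^2/\varepsilon^2$ over the best batch-free shift method. It gains a factor of order $\sqrt n$ over the best shift method with any batch size.

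### 3.3 Large blocks create an exact noise floor!

The dependence of Theorem 1 on $b$ cannot be removed.

**Theorem 3.** Let $B=1$ and $\alpha\in(0,1)$.

**(a)** Under Assumptions 1 and 2, run (1) with any $\alpha$-contractive compressor and $x^{t+1}=x^t-\frac\gamma n\sum_ig_i^t$, where $\gamma=\alpha\sqrt{\beta^3(1-\beta)}/(2\widetilde L)$. A uniformly random iterate satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\delta_0}{\gamma T}+\frac{V_0}{\alpha\beta(1-\beta)T}+\frac{1-\alpha+\alpha\beta}{\alpha(1-\beta)^2}\,\sigma^2.$$
Taking $\beta$ small, every accuracy $\varepsilon^2>\frac{1-\alpha}\alpha\sigma^2$ is reached in a number of rounds independent of $d$.

**(b)** Let $\varepsilon^2<\frac{1-\alpha}\alpha\sigma^2$. For all $n$ and $T$, there are a dimension $d$ and an $\alpha$-contractive compressor such that every $T$-round shift method has $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$ on some instance
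$$f_i(x)=\tfrac L2\|x\|^2+\langle\mu,x\rangle,\qquad\|\mu\|^2\le\sigma^2/\alpha,$$
satisfying Assumption 2.

### 3.4 Scope

Both hard compressors satisfy $\mathcal C(az)=a\,\mathcal C(z)$ in law, so rescaling the gradient before compression would not help. Other preprocessing, such as rotation, lies outside Definition 2. The lower bounds concern the worst contractive compressor, and we do not claim them for plain Top$K$.

The powers of $b$ and $\alpha$ in Theorem 1 are not optimized, and the dimension in Theorem 3(b) is at least exponential in $nT$. Lemma 1 obtains the dither by a minimax argument that depends only on the compressor and the scale. We do not bound the cost of computing it.

## A Descent Lemma and Damped EF21 (Proof of Theorem 3(a))

Let $R_t=\mathbb E\|x^{t+1}-x^t\|^2$. Bars denote averages over $t=0,\dots,S-1$. For $x^{t+1}=x^t-\gamma\hat g^t$ with $\gamma\le1/(2L)$, telescoping the descent lemma of Li et al. (2021) gives
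$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\delta_0}{\gamma S}-\frac{\bar R}{2\gamma^2}+\frac1S\sum_{t<S}\mathbb E\|\hat g^t-\nabla f(x^t)\|^2.\tag{2}$$

**Lemma 2.** The update (1) satisfies
$$\bar V\le\frac{V_0}{\alpha\beta(1-\beta)S}+\frac{\widetilde L^2\bar R}{\alpha^2\beta^3(1-\beta)}+\frac{1-\alpha+\alpha\beta}{\alpha(1-\beta)^2}\cdot\frac{\sigma^2}B.$$

*Proof.* Condition on $x^{t+1}$ and $g_i^t$. Let $e=\nabla f_i(x^{t+1})-g_i^t$, let $\zeta$ be the batch noise, and put $z=e+\zeta$ and $c=\mathcal C(z)$. Contractivity says that
$$2\,\mathbb E\langle z,c\rangle\ge\alpha\,\mathbb E\|z\|^2+\mathbb E\|c\|^2.\tag{3}$$
Consequently,
$$\begin{aligned}\mathbb E\|e-\beta c\|^2&\le\|e\|^2-\alpha\beta\,\mathbb E\|z\|^2+\beta\,\mathbb E\big[2\langle\zeta,c\rangle-(1-\beta)\|c\|^2\big]\\&\le(1-\alpha\beta)\|e\|^2+\beta\Big(\frac1{1-\beta}-\alpha\Big)\frac{\sigma^2}B.\end{aligned}$$
Young's inequality with parameter $\alpha\beta^2$ now gives
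$$V_{t+1}\le\big(1-\alpha\beta(1-\beta)\big)V_t+\frac{\widetilde L^2R_t}{\alpha\beta^2}+\beta\Big(\frac1{1-\beta}-\alpha\Big)\frac{\sigma^2}B.$$
Sum over $t$. ∎

For Theorem 3(a), take $S=T$ and $\hat g^t=\frac1n\sum_ig_i^t$. The last term of (2) is at most $\bar V$. Insert Lemma 2. The choice of $\gamma$ makes the coefficient of $\bar R$ negative. ∎

## B Dithered EF21 (Proof of Theorem 1)

We repeatedly use $\mathbb E\|\mathcal C(z)\|^2\le4\|z\|^2$. Condition on the start of iteration $t$ and fix a block. Let $z_i$ be that block of a fresh copy of $\nabla_Bf_i(x^t)-g_i^t$, and put $\mathcal V=\frac1n\sum_i\mathbb E\|z_i\|^2$.

**Part I. Controlling the scale.** Denote the pilot replies by $c_{il}$, and put $\vartheta=k/(nk_0)\le1$. Then $4\vartheta A\le s^2\le16\vartheta A$, so $\mathbb Es^2\le64k\mathcal V$.

Introduce an extra reply $c_{i0}=\mathcal C(z_i)$ for the analysis. We have
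$$\|z_i\|^2-\|z_i-c_{i0}\|^2\le\min\{\|z_i\|^2,\,2\|z_i\|\|c_{i0}\|\}.$$
For $z_i\ne0$, contractivity and Jensen's inequality therefore give
$$\mathbb E\big[\min\{1,4\|c_{i0}\|^2/\|z_i\|^2\}\mid z_i\big]\ge\alpha^2.$$
Since $\min\{1,a\}\min\{1,a'\}\le\min\{1,aa'\}$, for each $1\le l\le k_0$ we obtain
$$\alpha^2\,\mathbb E\min\Big\{1,\frac{\|z_i\|^2}{s^2}\Big\}\le\mathbb E\min\Big\{1,\frac{\|c_{i0}\|^2}{\vartheta A}\Big\}\le\frac2\vartheta\,\mathbb E\frac{\|c_{i0}\|^2}{\|c_{i0}\|^2+A}\le\frac2\vartheta\,\mathbb E\frac{\|c_{il}\|^2}{A}.$$
The last step exchanges the identically distributed replies $c_{i0}$ and $c_{il}$. Averaging over $i$ and $l$ yields
$$\frac1n\sum_i\mathbb E\min\{1,\|z_i\|^2/s^2\}\le\frac2{\alpha^2k}.\tag{4}$$

**Part II. Controlling the gradient estimator.** Given $s$, the $nm$ decoded replies are independent. By Lemma 1, their mean has variance at most $\Lambda^2(s^2+\mathcal V)/(nm)$. By Lemma 1 and Cauchy–Schwarz, its squared bias is at most
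$$\Lambda^2\mathcal V\cdot\frac1n\sum_i\mathbb E\big[\min\{1,\|z_i\|^2/s^2\}\mid s\big].$$
Take expectations, apply (4), and sum over the blocks:
$$\mathbb E\|\hat g^t-\nabla f(x^t)\|^2\le\Lambda^2\Big(\frac2{\alpha^2k}+\frac{65k}{nm}\Big)\Big(V_t+\frac{\sigma^2}B\Big)\le\frac\alpha{10\kappa}\Big(V_t+\frac{\sigma^2}B\Big).$$

**Part III. Combining with the descent lemma.** By (2) and Lemma 2 with $\beta=1/2$,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4L\delta_0}S-2L^2\bar R+\frac1{10\kappa}\Big(\frac{4V_0}S+\frac{16\widetilde L^2}\alpha\bar R+\frac{5\sigma^2}B\Big).$$
The definition of $\kappa$ makes the coefficient of $\bar R$ negative. The first term is at most $\varepsilon^2/2$, and so is the sum of the terms in $V_0$ and $\sigma^2$. The number of rounds is $S(k_0+m+1)$, which has the stated order. ∎

### B.1 Linearizing a contractive compressor (Proof of Lemma 1)

For $s=0$, take $u_0=0$ and $\psi_0=0$. Now let $s>0$, and put $\tau=2bs^2/\alpha$ and $D=3b/\alpha$. For a matrix $P\succeq0$ of trace one, define
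$$\Sigma=\tau P+s^2I,\qquad u\sim\mathcal N(0,\Sigma),\qquad J_P=\mathbb E[\mathcal C(u)u^\top]\Sigma^{-1}.$$
Then $\operatorname{tr}\Sigma\le Ds^2$. Inequality (3) and Young's inequality give
$$\operatorname{tr}(J_P\Sigma)\ge\frac{\alpha\tau}2+\frac12\mathbb E\|\mathcal C(u)\|^2,\qquad s^2\operatorname{tr}J_P=\mathbb E\langle\mathcal C(u),s^2\Sigma^{-1}u\rangle\le\frac12\mathbb E\|\mathcal C(u)\|^2+\frac{bs^2}2.$$
Subtracting shows that $\operatorname{tr}(J_PP)\ge\alpha/4$.

The matrices $P$ form a compact convex set. By the minimax theorem, some finite convex combination $J$ of the matrices $J_P$ satisfies $\operatorname{tr}(JP)\ge\alpha/5$ for all $P$. Hence $\|J^{-1}\|\le5/\alpha$. Let $u_s$ be the corresponding mixture of Gaussians, and set
$$\psi_s(c)=J^{-1}\big(c-\mathbb E\,\mathcal C(u_s)\big).$$
Then $\mathbb E\|Q_s(z)\|^2\le400\alpha^{-2}(\|z\|^2+Ds^2)$, which gives the second claim.

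For the first claim, it suffices to show for each Gaussian component that
$$\|\mathbb E\,\mathcal C(z+u)-\mathbb E\,\mathcal C(u)-J_Pz\|\le7\sqrt D\,\|z\|\min\{1,\|z\|/s\}.$$
Put $Y=z^\top\Sigma^{-1}u$ and $t=\mathbb EY^2\le\|z\|^2/s^2$. By a change of measure, the vector on the left equals $\mathbb E[\mathcal C(u)(e^{Y-t/2}-1-Y)]$.

If $\|z\|\le s$, Cauchy–Schwarz bounds its norm by $2\sqrt D\,s\sqrt{e^t-1-t}\le2\sqrt D\,\|z\|^2/s$.

If $\|z\|>s$, the three terms on the left have norms at most $3\sqrt D\|z\|$, $2\sqrt D\|z\|$ and $2\sqrt D\|z\|$. For the last one, use $J_Pz=\mathbb E[\mathcal C(u)Y]$. ∎

## C Lower Bound for Shift Methods (Proof of Theorem 2)

**Part I. The hard function.** The chain of Carmon et al. (2020) is
$$F(y)=-\Psi(1)\Phi(y_1)+\sum_{j=2}^N\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$
Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$, while $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. We use two facts from Arjevani et al. (2023, Lemma 2):

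- $F$ is $152$-smooth, $\|\nabla F\|_\infty\le23$, and $F(0)-\inf F\le12N$.
- If $|y_N|\le1$, then some $j$ has $|y_j|\le1$ and $|\partial_jF(y)|\ge1$.

Let $\ell=\ell(y)$ be the largest $j$ with $|y_j|>1/2$, or zero if there is none. The formula for $F$ shows that $\partial_jF=0$ for $j>\ell+1$. Given $\ell$, the gradient depends only on $y_1,\dots,y_{\ell+1}$, and its entries with $j<\ell$ depend only on $y_1,\dots,y_\ell$.

Take $Nq$ coordinate pairs $(x_{jl},x'_{jl})$, with $j\le N$ and $l\le q$. For uniformly random signs $\theta_{jl}$, put
$$w_{jl}=\frac{\sqrt q}5x_{jl},\qquad y_j=\frac5q\sum_l\theta_{jl}\tanh w_{jl},\qquad G_\theta(x)=F(y)+\frac1{10}\sum_{j,l}x_{jl}^2.$$
The Jacobian of $x\mapsto y$ has norm at most one, and $|\tanh''|\le1$. Thus $G_\theta$ is smooth with constant $152+\frac{23}5+\frac15\le157$. Its initial gap at $x^0=0$ is at most $12N$, and
$$\sqrt q\,\partial_{jl}G_\theta=\partial_jF(y)\,\theta_{jl}\operatorname{sech}^2w_{jl}+w_{jl}.$$

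We claim that
$$|y_N|\le1\quad\Longrightarrow\quad\|\nabla G_\theta(x)\|\ge1/10.\tag{5}$$
Take $j$ from the second fact, and put $\tilde w_l=-\operatorname{sign}(\partial_jF)\,\theta_{jl}w_{jl}$. The mean of $\tanh\tilde w_l$ is at most $1/5$, and $\tanh\frac12>0.46$. Hence at least $q/6$ indices have $\tilde w_l\le1/2$. For each of them, $\sqrt q\,|\partial_{jl}G_\theta|\ge\operatorname{sech}^2\tilde w_l-\tilde w_l\ge1/4$. This proves (5).

**Part II. The oracle.** For $v\in[-1,1]$, let $Y_v=(U,Z)$ have independent entries. The variable $U$ has density $(1+vu)/2$ on $[-1,1]$, and $Z$ is uniform on $\{3\le|z|\le4\}$. Then $\mathbb EY_v=(v/3,0)$.

Call the pair $(j,l)$ *active* if $j\in\{\ell,\ell+1\}$. On inactive pairs the oracle returns the exact gradient. On each active pair, independently, it returns
$$\Big(\frac{x_{jl}}5,0\Big)+\frac{69B}{p\sqrt q}\,\iota\,Y_v,\qquad v=\frac{\partial_jF(y)\,\theta_{jl}\operatorname{sech}^2w_{jl}}{23},\qquad \iota\sim\operatorname{Bernoulli}(p/B).$$
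This oracle is unbiased and has variance at most $34\cdot69^2B/p$.

A *blank* reply is one generated with every $v$ replaced by zero. Lemma 3 below and the homogeneity of $\mathcal C_\star$ show that, for $p\le1/2$ and any shift,
$$1+\chi^2(\text{reply}\,\|\,\text{blank reply})\le(1+C_0p^2)^{2q}.\tag{6}$$
Put
$$T_0=1+\Big\lfloor\frac1{800C_0np^2}\Big\rfloor,\qquad q=\lceil400\log(32N^3nT_0)\rceil.$$
If $T_0\ge2$, then $p\le1/2$. If $T_0=1$, we use exact gradients instead, and (6) will not be needed.

**Part III. Controlling the progress.** Suppose that $T<NT_0$. Regard the output as one more query, and divide the rounds into $N$ epochs of length $T_0$. Let $E_j$ be the event that some query in epoch $j$ has $\ell\ge j$.

Consider a modified run in which, during epoch $j$, the oracle replaces $y$ by
$$\big(y_1,\dots,y_{j-1},\operatorname{clip}_{[-1/2,1/2]}(y_j),0,\dots,0\big).$$
This does not change the reply when $\ell<j$. So $\bigcup_jE_j$ has the same probability in both runs. In the modified run, replies in epoch $j$ depend only on the rows $\theta_1,\dots,\theta_j$. Blank replies in that epoch depend only on $\theta_1,\dots,\theta_{j-1}$.

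Let $\mathbb P$ be the joint law of $\theta$ and the modified run up to the last queries of epoch $j$. Let $\mathbb P'$ be the same law with blank replies in that epoch. Under $\mathbb P'$, the queries are independent of $\theta_j,\dots,\theta_N$. Hoeffding's inequality gives
$$\mathbb P'(E_j)\le2NnT_0e^{-q/200}.$$
The two laws differ in $n(T_0-1)$ replies. Applying (6) conditionally to each gives $1+\chi^2(\mathbb P\|\mathbb P')\le e^{q/400}$. By Cauchy–Schwarz,
$$\mathbb P(E_j)^2\le2NnT_0e^{-q/400}\le(4N)^{-2}.$$
Thus, with probability at least $3/4$, no $E_j$ occurs and the output has $|y_N|\le1/2$. By (5), some $\theta$ satisfies $\mathbb E\|\nabla G_\theta(\hat x)\|>1/20$.

**Part IV. Scaling.** Take $f_i(x)=\frac{L\lambda^2}{157}G_\theta(x/\lambda)$ with $L\lambda/157=20\varepsilon$, and scale the oracle accordingly. Since $\mathcal C_\star$ is homogeneous, Part III still applies. Assumptions 1 and 2 hold with $N=\Theta(L\delta_0/\varepsilon^2)$ and $p=\Theta(B\varepsilon^2/\sigma^2)$. Then $NT_0=\Theta(T_\star)$ and $d=2Nq$. ∎

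### C.1 Controlling the information in one reply

**Lemma 3.** Let $p\le1/2$, and let $X_v$ be a sum of $\nu\sim\operatorname{Binomial}(B,p/B)$ independent copies of $Y_v$. There is an absolute constant $C_0\ge1$ such that, for all $h\in\mathbb R^2$ and $v\in[-1,1]$,
$$\chi^2\big(\mathcal C_\star(X_v-h)\,\|\,\mathcal C_\star(X_0-h)\big)\le C_0p^2.$$

*Proof.* The functional $\int(P-Q)^2/Q$ is jointly subadditive, so we may split according to $\nu$. Given $\nu=j$, the first law is at most $2^j$ times the second. The cases $j\ge2$ therefore contribute at most $\sum_{j\ge2}(4p)^j/j!=O(p^2)$. It remains to treat the event $\nu\le1$. Put $R=\|h\|_\infty$.

*Small shifts discard the signal.* If $R\le1$, then $|U-h_1|<|Z-h_2|$ almost surely. The reply does not depend on $U$, and the contribution is zero.

*Large shifts mask it.* Suppose $R>1$. With $r=\|z\|_\infty$, the density of $\mathcal C_\star(z)$ is
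$$k_z(c)=\frac3\pi\,r^6\big(r^2+\|c-\operatorname{Top1}(z)\|^2\big)^{-4}.$$
The bracket is within a factor of three of $r^2+\|c\|^2$. For $z=Y_0-h$ we have $r\le5R$, and so
$$\frac{k_z(c)}{k_{-h}(c)}\le3^8\Big(\frac rR\Big)^6\max\Big\{1,\frac{R^8}{r^8}\Big\}\le15^8\,\frac{R^2}{r^2}.$$

The densities of $Y_v$ and $Y_0$ differ by at most the density of $Y_0$. Also $\mathbb P(\nu=1)\le p$ and $\mathbb P(\nu=0)\ge1/2$. By Minkowski's inequality, the contribution is at most
$$2p^2\int\frac{(\mathbb E\,k_{Y_0-h})^2}{k_{-h}}\le2\cdot15^8\,p^2\,\big(\mathbb E[R/r]\big)^2.$$
If $R\ge8$, then $R/r\le2$. If $R<8$, note that the density of $Y_0$ is at most $1/4$. Hence $\mathbb P(r\le t)\le t^2$, and $\mathbb E[R/r]\le16$. ∎

## D The Noise Floor (Proof of Theorem 3(b))

Each sample will carry a faint tag that points to the location of its mean. The compressor reads the tag and erases both the tag and the mean. Any shift large enough to obscure the tag creates enough compression noise to hide the sample.

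**Part I. The instance.** Fix $\lambda$ with $\varepsilon/\sigma<\lambda<\sqrt{(1-\alpha)/\alpha}$. We choose $\rho\le1/4$, then $\tau\le\rho$, then $M$, then $H$. Write vectors as
$$z=(y,c,A)\in\mathbb R^M\times\mathbb R^H\times\mathbb R^{M\times H}.$$
For a hidden $m\in[M]$, the stochastic gradient is $Lx+X_{mJ}$, where $J$ is uniform on $[H]$ and
$$X_{mj}=(\lambda e_m,\ e_j,\ \rho\,e_me_j^\top).$$
Its variance is at most $1+\rho^2$. For large $H$, the mean $\mu_m=\mathbb EX_{mJ}$ satisfies $\|\mu_m\|^2\le1/\alpha$. We absorb $Lx$ into the shift and rescale at the end.

**Part II. The compressor.** Let $Z,Z_1,\dots,Z_M$ be independent standard Laplace variables. The compressor has three steps.

1. *Blur.* Put $r=\rho\|z\|e^{Z/4}$. Add to every entry an independent variable with density $\frac2\pi(1+t^2)^{-2}$, scaled by $r/\sqrt M$ in $y$ and by $r/\sqrt{MH}$ elsewhere.
2. *Jitter.* Multiply each $y_l$ by an independent factor $\omega_l$, equal to zero with probability $\rho$ and to $e^{\tau Z_l}$ otherwise.
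3. *Erase.* Call column $j$ *faint* if $0<\|A_{\cdot j}\|\le2\rho|c_j|$. It *points* to the first row in which its absolute value is largest. Set $y_l=0$ if some faint column $j$ points to $l$ and $|y_l|\le(1+\rho)^3\lambda|c_j|$. Then set all faint columns to zero.

The first two steps have mean squared error $O(\rho)\|z\|^2$, uniformly in $\tau$, $M$ and $H$. The third keeps $c$ and erases squared norm at most $a\|c\|^2$, where $a=(1+\rho)^6\lambda^2+4\rho^2$. This is at most a fraction $a/(1+a)$ of the squared norm of its input. Since $\lambda^2/(1+\lambda^2)<1-\alpha$, Minkowski's inequality shows that the compressor is $\alpha$-contractive for small $\rho$.

**Part III. Controlling the whole transcript.** Apply Lemma 4 below with $\delta=\rho/(2nT)$. After removing mass at most $\delta$, the law of each reply is dominated by $\Gamma Q_h$. We compose these bounds as one does for approximate differential privacy. For every event $\mathcal S$ concerning the run,
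$$\mathbb P_m(\mathcal S)\le\Gamma^{nT}Q(\mathcal S)+\rho/2,$$
where the probability law $Q$ does not depend on $m$.

Suppose that $\|L\hat x+\mu_m\|\le(1-\rho)\lambda$. Then the $y$-part of $-L\hat x$ has norm at most $2\lambda$, and its $m$th entry is at least $\rho\lambda$. A given $\hat x$ can satisfy this for at most $4/\rho^2$ values of $m$. Averaged over $m$, the probability of this event is therefore at most
$$\frac{4\Gamma^{nT}}{\rho^2M}+\frac\rho2\le\rho$$
for large $M$. Thus some $m$ has $\mathbb E\|\nabla f(\hat x)\|\ge(1-\rho)^2\lambda$.

Finally, multiply every $X_{mj}$ by $\sigma/\sqrt{1+\rho^2}$. By homogeneity of the compressor, the lower bound is multiplied by the same factor. It exceeds $\varepsilon$ for small $\rho$. ∎

### D.1 Controlling one reply for every shift

**Lemma 4.** For every $\delta>0$, there are $\tau$ and $\Gamma$ such that the following holds for every $M$ and all sufficiently large $H$. For each $h$ there is a probability law $Q_h$ with
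$$\mathbb P\big(\mathcal C(X_{mJ}-h)\in\mathcal S\big)\le\Gamma Q_h(\mathcal S)+\delta\qquad\text{for all }m\text{ and }\mathcal S.$$

*Proof.* All $o(1)$ terms refer to $H\to\infty$ and are uniform in $h$ and $m$. We use the following property of the Laplace density: if $u/u'\in[1/K,K]$, then the densities of $ue^{\tau Z}$ and $u'e^{\tau Z}$ differ by a factor of at most $K^{1/\tau}$.

At most one $j$ has $\|X_{mj}-h\|<1/2$. For all other $j$, the ratio $\|X_{mj}-h\|/(1+\|h\|)$ lies between positive constants depending only on $\lambda$. We may therefore replace $r$ by $\rho(1+\|h\|)e^{Z/4}$, at the cost of a factor $\Gamma_1=\Gamma_1(\lambda)$ and an additive $1/H$. The blurred vector is then $X_{mJ}+w$, where $w$ is independent of $J$ and its law does not involve $m$.

*Case 1: $\|h\|\ge H^{0.45}$.* With probability $1-o(1)$ we have $r\ge H^{0.4}$. Condition on such an $r$. Since $\lambda\sqrt M/r\to0$, adding $\lambda e_m$ changes the law of the $y$-part by $o(1)$ in total variation.

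For the remaining coordinates, the likelihood ratio of $X_{mJ}+w$ against $w$ is an average of $H$ independent variables of mean one. Translating the blur density by $t$ multiplies it by at most $(1+|t|)^4$. Each of these variables involves two coordinates, so it is at most $(1+\sqrt{MH}/r)^8$. The $\chi^2$-divergence is therefore at most
$$(1+\sqrt M\,H^{0.1})^8/H=o(1).$$
Let $Q_h$ be the law obtained by applying steps 2 and 3 to $w$.

*Case 2: $\|h\|<H^{0.45}$.* Now $\mathbb E\|w\|^2=O(H^{0.9})$. With probability $1-o(1)$, the $J$th entry of the $c$-part of $w$ and the $J$th column of its $A$-part both have norm at most $\rho/4$. Condition on such $w$ and $J$. Column $J$ of the blurred vector is then faint and points to $m$, with erasure threshold at least $(1+\rho)^2\lambda$.

Define a reference experiment as follows. Take $w+(0,e_J,0)$, set column $J$ to zero, and apply steps 2 and 3. Its unconditional law $Q_h$ does not involve $m$. Under our conditioning, the two outputs have the same $c$- and $A$-parts. Their $y$-entries are independent and have the same laws, except at $m$. The reference entry at $m$ is zero with probability at least $\rho$.

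Let $u$ be the $m$th $y$-entry of $w$.

- If $|u+\lambda|\le(1+\rho)\lambda$, the true entry is erased unless $\omega_m>1+\rho$. This exception has probability at most $(1+\rho)^{-1/\tau}$.
- Otherwise, $(u+\lambda)/u\in[1/2,\,1+1/\rho]$. The law of $\omega_m(u+\lambda)$ is then at most $(1+1/\rho)^{1/\tau}$ times the law of $\omega_mu$. Any value that survives step 3 in the true experiment also survives in the reference experiment.

In both situations, apart from mass $(1+\rho)^{-1/\tau}$, the true law is at most
$$\Gamma_2=\rho^{-1}+(1+1/\rho)^{1/\tau}$$
times the reference law. Choose $\tau$ so that $\Gamma_1(1+\rho)^{-1/\tau}\le\delta/2$, put $\Gamma=\Gamma_1\Gamma_2$, and take $H$ large. ∎
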